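# Testing Conditional Independence on Discrete Data against the Best Test for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional independence test must keep its type I error low on all distributions, but its power matters only on the distribution at hand. We ask how close a single test can come to the best test for each distribution. We consider constant error levels, variables $X$ and $Y$ with fixed domain sizes $k,l\ge2$, and a conditioning variable $Z$ with an arbitrary finite domain.

We determine, up to constant factors, the sample size $n^*$ of the best valid test tailored to a given distribution. We then construct one polynomial-time test that detects every dependence from $(n^*)^{7/4}$ samples, up to logarithmic factors. Against tailored tests that ignore the labels of $Z$, the same test attains the exponent $\frac74-\frac{3}{2(k+l)}$, which is $11/8$ for binary variables. Both exponents are optimal, and neither bound depends on the domain size of $Z$.

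## 1 Introduction

Constraint-based causal discovery removes an edge whenever a test accepts a statement $X\perp\!\!\!\perp Y\mid Z$ (Spirtes et al., 2000). If $Z$ consists of many variables, the data is spread over many small strata, and true edges are easily lost.

Marx and Vreeken (2019) argue that a test should therefore respond to the complexity of the distribution, and not only to the domain sizes. Their test, SCI, uses stochastic complexity to obtain a threshold that depends on the empirical distribution of $Z$. In their experiments it misses fewer dependencies than its competitors. This raises a basic question: can one test do nearly as well as *every* competitor on *every* distribution?

Worst-case theory does not answer this. For binary $X$ and $Y$, Canonne et al. (2018) show that detecting all dependencies of constant strength takes $\Theta(|\mathcal Z|^{6/7})$ samples. Seyfried et al. (2025) give sub-linear bounds for conditional mutual information. These guarantees grow with $|\mathcal Z|$ even when the dependence at hand is easy to find.

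Closest to our question is the competitive closeness testing of Acharya et al. (2011, 2012). They compare one test with the best label-invariant test for a given pair of distributions, and prove an upper bound with exponent $3/2$ and a lower bound with exponent $7/6$. Label invariance is indispensable there, since a competitor that knows the labels may need only a constant number of samples on an arbitrarily large domain.

We show that conditional independence is different. For fixed domain sizes $k$ and $l$ of $X$ and $Y$, one test can compete with all valid tests. Our results are as follows.

1. We give a formula, exact up to constants, for the sample size $n^*$ of the best valid test for each distribution (Theorem 1).
2. We construct one test that needs $(n^*)^{7/4}$ samples, up to logarithmic factors. Against label-invariant competitors, such as SCI and $G^2$, its exponent is $\gamma=\frac74-\frac3{2(k+l)}$. If all strata are small, it matches these competitors up to logarithmic factors (Theorem 2).
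3. No test improves either exponent (Theorem 3).

The proofs of four lemmas are postponed to the appendix.

## 2 Conditional Independence Testing

In this section we define the two benchmarks and fix notation.

Let $X\in[k]$ and $Y\in[l]$ with $k,l\ge2$, and put $d=kl$. The variable $Z$ has a finite but unknown support in $\mathbb N$, and we call its values *strata*. Samples are i.i.d. All constants may depend on $k$ and $l$, and on nothing else. We write $\operatorname{plog}(n)$ for a factor of the form $C\log^C(en)$.

**Definition 1.** A possibly randomized test is *valid* if it rejects with probability at most $1/4$ under every distribution with $X\perp\!\!\!\perp Y\mid Z$. It *detects* $P$ if it rejects with probability at least $3/4$ under $P$. It is *symmetric* if it is invariant under relabeling of the strata. For a conditionally dependent $P$, let $n^*(P)$ be the least sample size at which some valid test detects $P$. Let $n_{\rm sym}(P)$ be the least sample size at which some valid symmetric test does so.

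The tests in this definition may be designed for $P$. The next example shows that SCI has no guarantee in terms of either benchmark.

**Example 1.** Let $k=l=2$, let $B$ be a large constant, and let $N\to\infty$. Put mass $1/(2B)$ on one stratum in which $X=Y$ is a fair coin. Spread the remaining mass evenly over $\lfloor N/B\rfloor$ strata with independent fair coins. Fisher's exact test on the largest observed stratum shows that $n_{\rm sym}$ stays bounded.

Now run factorized SCI on $N$ samples. The log regret of $j$ binary observations is $\frac12\log j+O(1)$ (Rissanen, 1996). Each small stratum therefore contributes $-\frac12\log B+O(1)\le-1$ nats to the expected score, in either direction. The dependent stratum contributes at most $N/(2B)$. One sample changes the score by $O(\log N)$, so the score concentrates, and SCI accepts with probability tending to one.

### 2.1 Poisson Samples

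For nonnegative arrays, $|u|$ is the sum of the entries and $H(u,v)=\|\sqrt u-\sqrt v\|_2$. A *product table* is a nonnegative $k\times l$ matrix of rank at most one. We write $\mathrm{Poi}(\theta)$ for independent Poisson counts with means $\theta$, so that $\mathrm{Poi}(\theta;a)=e^{-|\theta|}\theta^a/a!$.

We use the standard facts that total variation is at most $H$, that $H^2$ is subadditive over products, and that $H(\mathrm{Poi}(\theta),\mathrm{Poi}(\theta'))\le H(\theta,\theta')$. For a single count $N\sim\mathrm{Poi}(\theta)$, the Chernoff bound gives
$$\Pr\big(|\sqrt N-\sqrt\theta|\ge x\big)\le2e^{-x^2}.\tag{1}$$

Let $p_z$ be the law of $(X,Y)$ given $Z=z$, and let $q_z$ be the product of its marginals. At scale $n$ we set
$$h_z=H(p_z,q_z),\qquad w_z=nP(z),\qquad\lambda_z=w_zp_z,\qquad\mu_z=w_zq_z .$$
A sample of size $\mathrm{Poi}(sn)$ consists of independent tables $\mathrm{Poi}(s\lambda_z)$. We call $s$ its *multiplicity*. The *profile* of a sample is the multiset of its nonzero tables. A *null array* is a finite family of product tables, of any total mass.

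**Lemma 1.** *If $n\ge100n^*(P)$, the Poisson sample with means $(\lambda_z)$ has total variation distance at least $0.45$ from every mixture of Poisson samples of null arrays. If $n\ge100n_{\rm sym}(P)$, the same holds for the profiles.*

**Proof.** Apply the optimal test to a random subsample of the required size, and accept if there are too few points. On a null array this rejects with probability at most $1/4$. On $(\lambda_z)$ there are too few points with probability at most $0.011$, so it rejects with probability at least $0.74$. For a symmetric test, the probability of rejection depends only on the profile. ∎

## 3 The Best Test for a Given Distribution

A test that knows $P$ must still be valid on all null distributions, and hence on their mixtures. For continuous $Z$, this fact leads to the impossibility theorem of Shah and Peters (2020). For discrete $Z$, we need to know how well a mixture can imitate one stratum.

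**Lemma 2.** *Let $p$ be a distribution on $[k]\times[l]$, let $q$ be the product of its marginals, and let $h=H(p,q)$. For every $w>0$, some mixture of laws $\mathrm{Poi}(\theta)$ over product tables $\theta$ is within squared Hellinger distance $C\min(w,w^2)h^2$ of $\mathrm{Poi}(wp)$.*

The proof is in Appendix A.1. The lemma leads to the quantity
$$D_n(P)=\sum_z\min(w_z,w_z^2)\,h_z^2 .$$
Note that $D_{sn}\ge sD_n$ for $s\ge1$.

**Theorem 1.** *For fixed $k,l$ and every conditionally dependent $P$, $n^*(P)$ is within constant factors of $\min\{n:D_n(P)\ge1\}$.*

**Proof.** Apply Lemma 2 independently in every stratum, at scale $n=100n^*$. By Lemma 1, $CD_n\ge0.45^2$. Hence $D_{C'n^*}\ge1$ for a constant $C'$.

Conversely, suppose that $D_n$ exceeds a large constant. Draw a $\mathrm{Poi}(n)$ subsample from $2n$ samples, and accept if this is impossible. Form disjoint pairs of points within each stratum. Put $f_z=(p_z-q_z)/(p_z+q_z)$, with $f_z=0$ wherever this is undefined. A pair $(X,Y),(X',Y')$ in stratum $z$ receives the score $U=f_z(X,Y)-f_z(X,Y')$. We reject if $\sum U>2(\sum U^2)^{1/2}$.

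Under any null distribution, given the values of $Z$, the scores are independent and symmetric about zero. Chebyshev's inequality, conditional on their absolute values, shows that the test is valid.

Under $P$, we have $\mathbb EU=\tau_z$ and $\mathbb EU^2\le2\tau_z$, where
$$\tau_z=\sum_{x,y}\frac{(p_z(x,y)-q_z(x,y))^2}{p_z(x,y)+q_z(x,y)}\in[h_z^2,2].$$
Given the stratum sizes $N_z$, the sum $\sum U$ has mean $m=\sum_z\lfloor N_z/2\rfloor\tau_z$. Its variance and $\mathbb E\sum U^2$ are both at most $2m$. The variable $\lfloor N_z/2\rfloor$ has mean at least $c\min(w_z,w_z^2)$ and variance at most $C\min(w_z,w_z^2)$. Thus $\mathbb Em\ge cD_n$ and $\operatorname{Var}m\le C\,\mathbb Em$. So $m$ is large with probability close to one, and the inequalities of Chebyshev and Markov show that the test detects $P$. ∎

Theorem 1 shows how the distribution of $Z$ enters: evidence from a stratum with $nP(z)<1$ is discounted by the factor $nP(z)$. For example, if $Z$ is uniform on $T$ values and all $h_z^2$ equal $\epsilon$, then $n^*\asymp\max(1/\epsilon,\sqrt{T/\epsilon})$.

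### 3.1 Forgetting the Labels

A symmetric test has less information, because deviations in similar strata can cancel. The next lemma quantifies this. Han and Niles-Weed (2024) and Liang and Han (2025) compare a randomly permuted sample with an i.i.d. one, and the former also treat a change in one component. We need a bound for changes in all components, some of whose probabilities may be tiny.

For a finite group of pairs $(\alpha_i,\beta_i)$ of nonnegative numbers, define
$$\Delta_i=\alpha_i-\beta_i,\quad s_i=\alpha_i+\beta_i,\quad S=\sum_is_i,\quad G=\Big(\sum_i\Delta_i\Big)^2+\sum_i\Delta_i^2.\tag{2}$$

**Lemma 3.** *Let $\alpha_z,\beta_z$, $z=1,\dots,K$, be distributions on a finite alphabet, all of which give probability at least $\omega>0$ to one symbol $o$. Let $\mathbb A$ be the law of the multiset formed by one independent draw from each $\alpha_z$, and define $\mathbb B$ likewise from the $\beta_z$. Then*
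$$H^2(\mathbb A,\mathbb B)\le\frac{128}{\omega^2}\sum_a\min\left\{\frac{s_{\max}}{s_{\min}}\cdot\frac GS,\ \ \frac GS+\sqrt{\frac{s_{\max}G}{S}}\right\}.$$
*The term for symbol $a$ is computed from the group $(\alpha_z(a),\beta_z(a))_z$. Terms with $S=0$ are omitted, and the first option is infinite if $s_{\min}=0$.*

We apply this lemma after compressing large counts to a small alphabet. From here on $n$ is larger than a constant, and $L=\lceil\log^2n\rceil$. Probabilities of size $n^{O(1)}e^{-\Omega(L)}$ are called *negligible*.

**Lemma 4.** *For every $c\ge1/4$ there are a randomized encoder and decoder with the following properties, whenever $|\sqrt\theta-\sqrt c|\le2L^{-3}$. The encoder maps $L$ independent $\mathrm{Poi}(L^7\theta)$ counts to one of $2L$ symbols, each of which has probability in $[\frac1{5L},\frac1L]$. The decoder maps this symbol to an integer whose law is within total variation $e^{-\Omega(L)}$ of $\mathrm{Poi}(\theta)$.*

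The proofs are in Appendices A.2 and A.3.

## 4 A Competitive Conditional Independence Test

The cost of not knowing $P$ depends on how many strata can be told apart by their margins. Poisson noise has constant size on the square-root scale, which suggests the following definition.

**Definition 2.** Let $M_n(P)$ be the number of distinct matrices $\lfloor\sqrt{\mu_z}\rfloor$, computed entrywise. Let $M_n^0(P)$ be the number of these that have a zero entry. Put
$$\Gamma_n(P)=M_n(P)^{1/2}+M_n^0(P)^{3/4}.$$

**Lemma 5.** *For every $P$, $\Gamma_n(P)\le n^{\gamma-1}\operatorname{plog}(n)$, where $\gamma=\frac74-\frac3{2(k+l)}$.*

The proof is in Appendix A.4. We can now state the main result.

**Theorem 2.** *For fixed $k,l$ there is a sequence of valid symmetric tests $\phi_N$ on $N$ samples, computable in time polynomial in $N$, such that $\phi_N$ detects a conditionally dependent $P$ under each of the following conditions:*

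*(a) $N\ge n^{7/4}\operatorname{plog}(n)$, where $n=n^*(P)$;*

*(b) $N\ge n\,\Gamma_n(P)\operatorname{plog}(n)$, where $n=n_{\rm sym}(P)$;*

*(c) $N\ge n^{\gamma}\operatorname{plog}(n)$, where $n=n_{\rm sym}(P)$.*

If every stratum has a polylogarithmic expected size at scale $n_{\rm sym}$, then $\Gamma_n$ is polylogarithmic. The same is true if the tables $\mu_z$ take only polylogarithmically many values. In both cases, $\phi_N$ matches the best symmetric test up to logarithmic factors.

### 4.1 Comparing Two Arrays of Counts

We use a variant of the closeness statistics of Chan et al. (2014) and Seyfried et al. (2025). The power $3/4$ below is the one known from closeness testing in Hellinger distance (Diakonikolas and Kane, 2016).

**Lemma 6.** *Let pairs $(\alpha_i,\beta_i)$ be divided into $F\le n^{O(1)}$ groups. For group $g$ put $e_g=G_g/(S_g+1/t)$, with $G_g,S_g$ as in (2). From independent Poisson counts with means $3tL\alpha_i$ and $3tL\beta_i$, we can compute a test that rejects with probability at most $0.02$ if $\alpha=\beta$. It rejects with probability at least $0.98$ unless*
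$$\sum_ge_g\le\frac{C\sqrt F}t\qquad\text{and}\qquad\sum_g\sqrt{e_g/t}\le\frac{CF^{3/4}}t.\tag{3}$$

**Proof.** Thin the counts into independent parts with factors $tL$, $t$ and $t$. By (1), the first part gives estimates $\hat S_g$ such that $\hat S_g+1/t$ is within a factor $3$ of $S_g+1/t$, except with negligible probability. The other two parts give independent unbiased estimates $\hat\Delta_i,\hat\Delta_i'$ of $\Delta_i$, with variance $s_i/t$. Put
$$T=\sum_g\frac{(\sum_{i\in g}\hat\Delta_i)(\sum_{i\in g}\hat\Delta'_i)+\sum_{i\in g}\hat\Delta_i\hat\Delta'_i}{\hat S_g+1/t}.$$

A product of two independent variables with mean $\delta$ and variance $v$ has variance $v^2+2v\delta^2$. Hence the numerator has mean $G_g$ and variance at most $4S_g^2/t^2+4S_gG_g/t$. Given the $\hat S_g$, and with $E=\sum_g e_g$, we obtain
$$E/3\le\mathbb ET\le3E,\qquad\operatorname{Var}T\le36(F/t^2+E/t).$$
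We reject if $T>60\sqrt F/t$. Chebyshev's inequality gives the type I bound, and it gives the power bound when the first inequality in (3) fails. The second inequality in (3) follows from the first by Cauchy–Schwarz. ∎

For every group, we have
$$\frac GS\le2e_g+2\sqrt{e_g/t},\qquad\text{and}\qquad\sqrt{\frac{s_{\max}G}S}\le3\sqrt{e_g/t}\ \text{ if }s_{\max}\le\frac8t.\tag{4}$$
Indeed, if $S\ge1/t$, then $G/S\le2e_g$. Otherwise $G\le2S^2$ gives $G/S\le\sqrt{2G}\le2\sqrt{e_g/t}$. The second claim follows from $s_{\max}/S\le\min(1,8/(tS))\le9/(1+tS)$.

### 4.2 Construction of the Test

The test consists of *runs*. A run has a scale $n\ge n_0$ and a factor $t$ with $L^{c_1}\le t\le n$, where $n_0$ and $c_1$ are large constants. Every step uses fresh data, and the run rejects if any step rejects.

**Step 1: heavy and light strata.** Call a stratum *heavy* if it occurs at least $4L$ times in a sample of multiplicity $4L^2$, and *light* otherwise. Except with negligible probability,
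$$w_z\ge\frac1{4L}\ \text{ for heavy }z,\qquad w_z\le\frac4L\ \text{ for light }z.\tag{5}$$
For the first claim, a count with mean $\theta<L$ reaches $4L$ with probability at most $(e\theta/4L)^{4L}\le\theta(e/4)^{4L}$, and the means sum to at most $4L^2n$. The second claim follows from (1), as at most $nL$ strata have $w_z>4/L$.

There are thus at most $4nL$ heavy strata. On these we can also sample from $\mu_z$, following Seyfried et al. (2025). Take a sample of multiplicity $s\ge L^2$, and replace each $Y$-value by that of a new point from the same stratum. This yields independent tables $\mathrm{Poi}(s\mu_z)$. By (1), a reserve of multiplicity $9s$ supplies enough new points, except with negligible probability.

**Step 2: the light strata.** Let $\mathcal A$ be the set of count tables with $1\le|a|\le L$, and put
$$\bar\lambda(a)=\sum_{z\text{ light}}\mathrm{Poi}(\lambda_z;a),\qquad a\in\mathcal A.$$
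Let $\mathcal K$ be the convex cone generated by the vectors $(\mathrm{Poi}(\rho\,u\otimes v;a))_{a\in\mathcal A}$. Here $\rho\in(0,1]$, $u$ and $v$ are probability vectors, and all these parameters are multiples of $n^{-2}$.

Estimate $\bar\lambda(a)$ by the number of light strata showing table $a$, averaged over $L^{d+1}$ samples of multiplicity one. Compute the $H$-distance of this estimate from $\mathcal K$ to accuracy $0.005$, and reject if the result exceeds $0.025$. Minimizing $H^2$ over $\mathcal K$ is a convex program of polynomial size.

**Step 3: the heavy strata, one at a time.** Apply Lemma 6 to the pairs $(\lambda_z(x,y),\mu_z(x,y))$ for heavy $z$, with each pair as its own group.

**Step 4: binning.** Let $\zeta=L^{-3}t^{-1/2}/3$. Using multiplicity $L/\zeta^2$, estimate all entries of $\sqrt{\lambda_z}$ and $\sqrt{\mu_z}$ for heavy $z$. By (1), all errors are at most $\zeta$, except with negligible probability. Reject if two corresponding estimates differ by more than $2\zeta$.

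Otherwise, divide $[0,\infty)$ into

- the *bottom* interval $[0,t^{-1/2})$,
- $O(L\log t)$ *middle* intervals that cover $[t^{-1/2},\frac12)$, each with endpoint ratio at most $1+1/L$, and
- *top* intervals of length $L^{-3}$ that cover $[\frac12,\infty)$.

Two heavy strata share a *bin* if their estimates of $\sqrt{\mu_z}$ fall in the same interval in every entry. A bin is *interior* if all its intervals are top intervals. Otherwise it is a *boundary* bin.

**Step 5: the heavy strata, pooled.** A stratum produces a *symbol* with $d$ independent coordinates. For a bottom or middle entry, the coordinate is a count of multiplicity one, capped at $L$. For a top entry, it is the output of the encoder of Lemma 4, with $\sqrt c$ the left endpoint of the interval.

Let $\alpha_z$ and $\beta_z$ be the laws of the symbol when the counts come from $\lambda_z$ and $\mu_z$, respectively. Draw $\mathrm{Poi}(3tL)$ symbols independently from each law. Group the pairs $(\alpha_z(a),\beta_z(a))$ by the bin of $z$ and the symbol $a$. Apply Lemma 6 once to the interior bins and once to the boundary bins.

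If $c_1$ is large enough, a run uses at most $ntL^{c_1}$ samples, except with negligible probability. It accepts if it runs out of data.

**Definition 3.** The test $\phi_N$ considers all pairs $(n,t)$ of powers of two with $n\ge n_0$, $L^{c_1}\le t\le n$ and $ntL^{c_1}\le N/\log^4N$. For each pair it performs $\lceil\log N\rceil$ runs on disjoint blocks of data. It rejects if, for some pair, a majority of the runs reject.

There are $O(\log^2N)$ pairs, so $N$ samples suffice when $n_0$ is large. The test uses the labels of $Z$ only to group the data, so it is symmetric.

### 4.3 Properties of the Test

**Lemma 7.** *A run rejects with probability at most $0.1$ if $X\perp\!\!\!\perp Y\mid Z$. For a suitable constant $c_2\ge c_1$, it rejects with probability at least $0.9$ in each of the following cases:*

*(i) $\sum_{z:\,w_z\ge1}w_zh_z^2\ge L^{c_2}n^{3/4}/t$;*

*(ii) $\sum_{z:\,w_z<1/(4L)}w_z^4h_z^4\ge c_2\sqrt n$;*

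*(iii) $n\ge100n_{\rm sym}(P)$ and $t\ge L^{c_2}\Gamma_n(P)$.*

**Proof.** We discard the negligible events above, and condition on the split in Step 1 and the estimates in Step 4.

The estimate of $\bar\lambda(a)$ is unbiased, with variance at most $\bar\lambda(a)/L^{d+1}$. The expected squared $H$-distance of the estimate from $\bar\lambda$ is therefore at most $|\mathcal A|/L^{d+1}=o(1)$. So, with probability $1-o(1)$, Step 2 accepts if $H(\bar\lambda,\mathcal K)=o(1)$ and rejects if $H(\bar\lambda,\mathcal K)>0.05$.

*Type I error.* The vector $(\mathrm{Poi}(\rho\,u\otimes v;a)/\rho)_{a\in\mathcal A}$ is $L^{O(1)}$-Lipschitz in $(\rho,u,v)$, in the $\ell_1$ norm. Under the null hypothesis, we round these parameters for each light stratum. Since $\sum w_z\le n$, this puts $\bar\lambda$ within $\ell_1$ distance $L^{O(1)}/n$ of $\mathcal K$. Hence $H(\bar\lambda,\mathcal K)=o(1)$.

Moreover $\lambda_z=\mu_z$, so Step 4 accepts. Each of the three applications of Lemma 6 rejects with probability at most $0.02$.

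*Case (i).* In Step 3 we have $F\le4dnL$, and $(\sqrt{\alpha}-\sqrt{\beta})^2\le G/S$ for a single pair. If (3) held, then (4) would give $\sum_{z\text{ heavy}}w_zh_z^2\le C(nL)^{3/4}/t$. This contradicts (i) and (5). So Step 3 rejects with probability at least $0.98$.

*Case (ii).* Following Canonne et al. (2018), consider the homogeneous quartic
$$\psi(\theta)=\sum_{x,y}\big(|\theta|\theta_{xy}-\theta_{x\cdot}\theta_{\cdot y}\big)^2=\sum_{|a|=4}b_a\frac{\theta^a}{a!}.$$
It vanishes on product tables, so the functional $v\mapsto\sum_ab_av(a)$ vanishes on $\mathcal K$. At $\bar\lambda$, this functional equals
$$\sum_{z\text{ light}}e^{-w_z}w_z^4\|p_z-q_z\|_2^2\ \ge\ \frac1{ed}\sum_{z\text{ light}}w_z^4h_z^4 .$$
If $H(\bar\lambda,v)\le1$ for some $v\in\mathcal K$, then $\|\bar\lambda-v\|_1\le2\sqrt n+1$, because $|\bar\lambda|\le n$. The functional would then be $O(\sqrt n)$ at $\bar\lambda$, contrary to (ii). So Step 2 rejects with probability $1-o(1)$.

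*Case (iii).* We are done unless Step 4 accepts, $H(\bar\lambda,\mathcal K)\le0.05$, and (3) holds for both parts of Step 5. We assume all of this and derive a contradiction to Lemma 1.

For the light strata we use a theorem of Roos (1999), as Valiant (2011) did for profiles. Suppose that independent items $z$ fall into category $a$ with probability $\pi_z(a)$, or into no category. The theorem states that the category counts are within total variation
$$C\sum_a\frac{\sum_z\pi_z(a)^2}{\sum_z\pi_z(a)}$$
of independent Poisson counts with the same means, for an absolute constant $C$. For $\pi_z(a)=\mathrm{Poi}(\lambda_z;a)$ on $\mathcal A$, this is at most $C\sum_{a\ne0}(4/L)^{|a|}/a!=o(1)$.

Choose $v=\sum_i\nu_i\mathrm{Poi}(\theta_i;\cdot)\in\mathcal K$ with $H(\bar\lambda,v)\le0.05$. Form a random null array with $\mathrm{Poi}(\nu_i)$ new strata of mean $\theta_i$, independently for each $i$. Its category counts on $\mathcal A$ have exactly the law $\mathrm{Poi}(v)$.

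The tables with $|a|=1$ show that $\sum_i\nu_i|\theta_i|\le e|v|=O(n)$. Hence tables with more than $L$ points occur with negligible probability, both in this array and in the light strata. The two profiles are therefore within total variation $0.05+o(1)$.

For the heavy strata we compare $(\lambda_z)$ with the null array $(\mu_z)$. Since Step 4 accepted, every entry of $\sqrt{\lambda_z}$ and $\sqrt{\mu_z}$ is within $L^{-3}t^{-1/2}$ of its interval. Within one bin, this has the following consequences.

- In a top entry, Lemma 4 applies to all the means.
- In a middle entry, all means are at most $1$ and agree up to a factor $1+O(1/L)$. The probabilities of any capped count therefore agree up to a constant factor.
- In a bottom entry, all means are at most $4/t$.

Thus a symbol that is nonzero in some bottom entry has $s_{\max}\le8/t$, and every other symbol has $s_{\max}/s_{\min}\le C$. A symbol that is zero in all bottom and middle entries has probability at least $\omega=(5L)^{-d}$. In an interior bin, every symbol has $S\ge\omega\ge1/t$.

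By (4), the term of a group $g$ in Lemma 3 is at most $Ce_g$ in an interior bin, and at most $C(e_g+\sqrt{e_g/t})$ in a boundary bin.

Strata with the same matrix $\lfloor\sqrt{\mu_z}\rfloor$ occupy at most $L^{O(1)}$ bins. For a stratum in a boundary bin, this matrix has a zero entry. So there are at most $L^{O(1)}M_n$ interior groups and at most $L^{O(1)}M_n^0$ boundary groups. Lemma 3 and (3) now give
$$\sum_{\text{bins}}H^2(\mathbb A,\mathbb B)\le L^{O(1)}\,\Gamma_n/t\le0.01 .$$

From the multisets of symbols we can generate the profile of the heavy strata, up to negligible error: decode the top entries and merge the bins. This map is the same for $\lambda$ and $\mu$. So the two heavy profiles are within total variation $0.1+o(1)$.

The light and heavy parts are independent. The whole profile is therefore within $0.15+o(1)$ of the profile of a mixture of null arrays, which contradicts Lemma 1. ∎

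### 4.4 Sample Complexity

**Proof of Theorem 2.** By Lemma 7 and Hoeffding's inequality, a majority vote errs with probability at most $N^{-0.3}$. A union bound over the pairs shows that $\phi_N$ is valid when $n_0$ is large. For detection, it suffices to find one pair within the budget that satisfies a case of Lemma 7.

(a) By Theorem 1, there is a power of two $n=O(n^*)$, larger than any required constant, with $D_n\ge1$. Strata with $w_z<1/(4n)$ contribute at most $2\sum w_z/(4n)\le1/2$ to $D_n$. Divide the other strata into the class $w_z\ge1$, which we index by $s=1$, and the classes $1/s\le w_z<2/s$ for $s=2,4,\dots,4n$. Some class contributes at least $c/\log n$. The following sums run over this class.

First suppose that $s\le n^{3/4}$. At scale $n'=sn$, the class has $w'_z\ge1$ and $\sum w_z'h_z^2\ge c's^2/\log n$. Take a power of two $t\asymp n^{3/4}\log^C(n)/s$. Then $(n')^{3/4}/t=O(s^{7/4}/\log^Cn)$, so case (i) holds if $C$ is large. Moreover $n't\le n^{7/4}\operatorname{plog}(n)$.

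Now suppose that $s>n^{3/4}$. Take a power of two $r\asymp n^{0.74}$, the scale $n'=rn$, and the least admissible $t$. The class has $w'_z=O(n^{-0.01})$, and it contains at most $sn\le4n^2$ strata. By Cauchy–Schwarz,
$$\sum(w_z')^4h_z^4\ \ge\ \frac{r^4}{4n^2}\Big(\sum w_z^2h_z^2\Big)^2=\Omega\Big(\frac{n^{0.96}}{\log^2n}\Big).$$
Since $\sqrt{n'}=O(n^{0.87})$, case (ii) holds. Again $n't\le n^{7/4}\operatorname{plog}(n)$.

(b) Take a power of two $n'=O(n)$ with $n'\ge100n$ that is larger than any required constant. A matrix $\lfloor\sqrt{\mu_z}\rfloor$ at scale $n$ leaves $O(1)$ possibilities at scale $n'$, and increasing the scale creates no zero entries. Hence $\Gamma_{n'}=O(\Gamma_n)$. Case (iii) holds for a power of two $t\le\Gamma_n\operatorname{plog}(n)$, and $t\le n'$ by Lemma 5.

(c) This follows from (b) and Lemma 5. ∎

## 5 Optimality of the Exponents

In this section we hide the dependence in a rare value of $X$. The construction combines two known devices: independent strata that act as noise (Canonne et al., 2018), and random signs on items that can be recognized by their frequencies (Acharya et al., 2012).

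**Theorem 3.** *For fixed $k,l\ge2$ there is a $c>0$ such that the following holds for all large $n$.*

*(a) Every valid test on at most $cn^{7/4}$ samples fails to detect some $P$ with $n^*(P)\le n$.*

*(b) Every valid test on at most $n^\gamma/\operatorname{plog}(n)$ samples fails to detect some $P$ with $n_{\rm sym}(P)\le n$.*

**Proof.** We take $K$ strata. For each we fix a vector $u_z\in[1,\infty)^{k-1}$ and a probability vector $v_z$ on $[l]$ with entries at least $1/(2l)$. Let $A$ be a large constant, $\delta=1/(4l)$, and $t=c_0K^{3/4}$ with $c_0A$ small. The first $k-1$ rows of $\lambda_z$ are $u_z\otimes v_z$. The last row is
$$\epsilon_z\big(v_z+\sigma_z\delta\,(1,-1,0,\dots,0)\big).$$

Independently for each $z$, with probability $1/2$ we set $\epsilon_z=1/t$ and $\sigma_z=0$. Otherwise $z$ is *active*, with $\epsilon_z=A/K$ and a uniform sign $\sigma_z$. Let $P$ be the normalization of $(\lambda_z)$. The total mass $\Lambda=\sum|\lambda_z|$ lies between $\Lambda_0=\sum|u_z|$ and $2\Lambda_0$. Setting all signs to zero gives a random null array.

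*No test detects all these distributions.* Compare the two mixtures of Poisson samples with means $t\lambda_z$. Only the last rows differ. Under the null mixture, the last row of stratum $z$ equals $a$ with probability at least $v_z^a/(2e\,a!)$. Put $\eta=tA/K$. The two probabilities of $a$ agree for $|a|\le1$, and otherwise differ by at most $(2\eta)^{|a|}v_z^a/a!$.

The $\chi^2$ divergence per stratum is therefore $O(\eta^4)$. As $K\eta^4=(c_0A)^4$, the two mixtures are within total variation $0.1$.

Apply a valid test on $N\le t\Lambda_0/100$ samples to a subsample, as in Lemma 1. Its average probability of rejection under the alternative is at most $0.35$. With probability at least $0.9$, at least $K/3$ strata are active. If the test detected every such $P$, the average would be at least $0.9\cdot0.74$. So it misses some $P$ with at least $K/3$ active strata. It remains to bound the benchmarks for this $P$.

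(a) Let $u_z=(1,\dots,1)$ and let $v_z$ be uniform. At scale $\lceil\Lambda\rceil=O(K)$ all $w_z\ge1$. The entry $(k,1)$ shows that $w_zh_z^2\ge c'A/K$ in every active stratum. By Theorem 1, $n^*(P)=O(K)$. Since $t\Lambda_0\asymp K^{7/4}$, the claim follows with $K$ a small multiple of $n$.

(b) Let $R=n^{1/(k+l)}$. Let the coordinates of $u_z$ range over a grid in $[R^2,2R^2]$ with spacing $R\log n$. Let the first $l-1$ coordinates of $v_z$ range over a grid in $[\frac1{2l},\frac1l]$ with spacing $(\log n)/R$. We use one stratum per grid point. Then
$$K\asymp(R/\log n)^{k+l-2},\qquad\Lambda\asymp KR^2=o(n),\qquad t\Lambda_0\ge n^\gamma/\operatorname{plog}(n).$$

A symmetric test for $P$ draws a $\mathrm{Poi}(\Lambda)$ subsample from its $n$ samples, and accepts if this is impossible. In each observed stratum, it rounds the first $k-1$ row counts and the first $l-1$ column frequencies to the grid. It assigns to the stratum the sign $\hat\sigma_z\in\{-1,0,1\}$ of that grid point. With $N_{zxy}$ denoting the counts, it computes
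$$T=\sum_z\hat\sigma_z\Big(N_{zk1}-\frac{N_{zk\cdot}N_{z\cdot1}}{N_{z\cdot\cdot}}\Big),\qquad W=\sum_z|\hat\sigma_z|N_{zk\cdot},$$
and rejects if $T>2\sqrt W$.

Under any null distribution, condition on all margins. The signs are then fixed, and the brackets are independent centered hypergeometric variables with variances at most $N_{zk\cdot}$. So the test is valid by Chebyshev's inequality.

Under $P$, (1) shows that with probability $1-o(1)$ all row counts are accurate to $O(R\sqrt{\log n})$, and all column frequencies to $O(\sqrt{\log n}/R)$. Then all signs are correct, $W$ equals $W_0=\sum_z|\sigma_z|N_{zk\cdot}$, and $T=T_0+o(1)W_0$, where
$$T_0=\sum_z\sigma_z\big(N_{zk1}-v_z(1)N_{zk\cdot}\big).$$
Here $W_0$ is Poisson with mean in $[A/3,A]$. Also $\mathbb ET_0=\delta\,\mathbb EW_0$ and $\operatorname{Var}T_0\le\mathbb EW_0$. For large $A$ the test detects $P$, so $n_{\rm sym}(P)\le n$. ∎

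### 5.1 Discussion

Stochastic complexity charges for the number of distinguishable distributions in a model. The quantity $M_n$ plays a similar role, but it counts only the null tables that $P$ actually uses. A related count underlies the profile entropy of Hao and Orlitsky (2020). In $\Gamma_n$, tables with an expected count below one carry the power $3/4$ instead of $1/2$. These tables determine the exponent $\gamma$.

Some restriction on $k$ and $l$ is necessary in Theorem 2(a). Let $Z$ be constant, let $Y$ be uniform on a large domain, and let $X$ be a random balanced binary function of $Y$. A test that knows the function needs a constant number of samples. A test that does not know it must wait for repeated values of $Y$.

Our test is a theoretical construction. Its logarithmic factors are large, their exponents grow with $kl$, and we have not evaluated it empirically.

## 6 Conclusion

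For fixed domains of $X$ and $Y$ and constant error levels, we determined how many samples the best valid test needs for each distribution. We also determined the worst-case cost of not knowing that distribution, up to logarithmic factors. The optimal exponent is $7/4$ against all valid tests and $\frac74-\frac3{2(k+l)}$ against symmetric ones. One test attains both exponents, however large the conditioning set is. It remains open to remove the logarithmic factors and to find the dependence on growing $k$ and $l$.

## A Extended Theory

### A.1 Proof of Lemma 2

For $w\ge1$ we take $\mathrm{Poi}(wq)$. For $w<1$, we first construct a random product table $\tilde q$ with
$$\mathbb E\tilde q=p,\qquad|\tilde q|\le C,\qquad\mathbb EH(\tilde q,p)^4\le Ch^2.\tag{6}$$

Let $p^-=\min(p,2q)$ entrywise. Write $p^-_{xy}=(1+\rho_{xy})q_{xy}$ with $|\rho_{xy}|\le1$. Then $\sum q_{xy}\rho_{xy}^2\le6h^2$, and $\epsilon=|p-p^-|\le\min(1,12h^2)$.

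Starting from $q$, we process the entries one at a time. Let $\theta$ be the current table, let $(x,y)$ be the next entry, and put $\rho=\rho_{xy}$. If $\theta_{xy}=0$, we do nothing. Otherwise write $\theta=|\theta|\,u\otimes v$ with probability vectors $u,v$, and put $a=u_x$, $b=v_y$. By symmetry we may assume $a\ge b$. We multiply row $x$ by $A$ and column $y$ by $B$, which are drawn as follows.

- If $\rho^2a\le b$, let $\xi$ be a uniform sign, and put
$$A=1+\operatorname{sgn}(\rho)(\rho^2b/a)^{1/4}\xi,\qquad B=1+(\rho^2a/b)^{1/4}\xi.$$
- Otherwise let $\kappa=b/(a\rho^2)<1$. Let $\xi=1$ with probability $\kappa/(1+\kappa)$, and $\xi=-\kappa$ otherwise. Then $\mathbb E\xi=0$ and $\mathbb E\xi^4\le\mathbb E\xi^2=\kappa$. Put
$$A=1+\rho\xi,\qquad B=1+\xi/\kappa.$$

In both cases $A,B\ge0$, $\mathbb EA=\mathbb EB=1$ and $\mathbb EAB=1+\rho$. So the step multiplies the mean of entry $(x,y)$ by $1+\rho$ and preserves all other means. Also $a(A-1)\le1$ and $b(B-1)\le1$, so the total mass grows by a factor of at most $4$.

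Using $(\sqrt B-1)^4\le\min((B-1)^2,(B-1)^4)$, and the same for $A$, we get
$$a^2\,\mathbb E(\sqrt A-1)^4\le ab\rho^2,\qquad b^2\,\mathbb E(\sqrt B-1)^4\le ab\rho^2.$$
Hence the new table $\theta'$ satisfies $\mathbb E[H(\theta',\theta)^4\mid\theta]\le C|\theta|\theta_{xy}\rho^2$. Before this step, $|\theta|\le4^d$ and $\mathbb E\theta_{xy}=q_{xy}$. By Minkowski's inequality, the final table $\theta$ satisfies $\mathbb EH(\theta,q)^4\le Ch^2$. Its mean is $p^-$.

With probability $1-\epsilon/2$, let $\tilde q=\theta/(1-\epsilon/2)$. With probability $(p-p^-)_{xy}/2$, let $\tilde q$ have mass $2$ at $(x,y)$ and none elsewhere. Since $\epsilon\le12h^2$ and $h^2\le2$, this proves (6).

Next we compare moments. Fix a count table $a$ with $|a|=j\ge2$. Write $p^a=\prod_{i=1}^js_i^2$ and $\tilde q^a=\prod_{i=1}^j\tilde s_i^2$, where $s_i,\tilde s_i$ are the square roots of corresponding entries. Put $r=H(\tilde q,p)$, so that $|s_i-\tilde s_i|\le r$.

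Expand $\tilde q^a$ around $p$. The linear term has mean zero. Each term of higher order contains two factors $\tilde s_i^2-s_i^2$, so these terms total at most $C^jr^2\prod_i\max(s_i,\tilde s_i)$ in absolute value.

Let $U,\tilde U$ be the products of the $s_i$ and of the $\tilde s_i$ over the indices with $s_i\ge\tilde s_i$. Let $V,\tilde V$ be the products over the other indices. Then
$$\prod_i\max(s_i,\tilde s_i)=U\tilde V\le UV+\tilde U\tilde V+(U-\tilde U)(\tilde V-V)\le\sqrt{p^a}+\sqrt{\tilde q^a}+C^jr^2.$$
By Cauchy–Schwarz and (6),
$$|\mathbb E\tilde q^a-p^a|\le C^jh\big(\sqrt{p^a}+\sqrt{\mathbb E\tilde q^a}+h\big).$$
It follows that $|\sqrt{\mathbb E\tilde q^a}-\sqrt{p^a}|\le2C^jh$. This is immediate if the two roots sum to at most $h$, and otherwise we divide by their sum.

The measures $w^{|a|}p^a/a!$ and $w^{|a|}\mathbb E\tilde q^a/a!$ agree for $|a|\le1$. Their squared $H$-distance is therefore at most $\sum_{j\ge2}(Cw)^jh^2/j!\le C'w^2h^2$. Both have mass at least one, so normalizing them projects their square roots onto the unit ball, which does not increase the distance. After normalization, the first is $\mathrm{Poi}(wp)$ and the second is a mixture of the laws $\mathrm{Poi}(w\tilde q)$. ∎

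### A.2 Proof of Lemma 3

We bound the Fisher information along the path $r_z=\tau\alpha_z+(1-\tau)\beta_z$, for $0<\tau<1$. Like Han and Niles-Weed (2024), we use an orthogonal decomposition of Hoeffding type.

Let $V_z\sim r_z$ be independent, and let $f$ be a symmetric function of $V_1,\dots,V_K$. Let $f_z(a)$ be the mean of $f$ with $V_z$ set to $a$. Let $f_{zz'}(a,b)$ be its mean with $V_z,V_{z'}$ set to $a,b$. Put
$$u_z(a)=f_z(a)-f_z(o),$$
$$u_{zz'}(a,b)=f_{zz'}(a,b)-f_{zz'}(a,o)-f_{zz'}(o,b)+f_{zz'}(o,o).$$

These differences do not change if we replace $f_z$ and $f_{zz'}$ by the corresponding Hoeffding components of $f$. The components are centered in each argument, and their second moments sum to at most $\operatorname{Var}f$. A centered function $g$ satisfies
$$\mathbb E(g(V_z)-g(o))^2=\mathbb Eg^2+g(o)^2\le(2/\omega)\,\mathbb Eg^2.$$
Applying this in each argument gives
$$\sum_z\mathbb Eu_z^2+\sum_{z<z'}\mathbb Eu_{zz'}^2\le4\omega^{-2}\operatorname{Var}f.\tag{7}$$

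Since $f$ is symmetric, $f_{zz'}(a,b)=f_{zz'}(b,a)$. Therefore
$$u_z(a)-u_{z'}(a)=\sum_b\big(r_{z'}(b)-r_z(b)\big)u_{zz'}(a,b).$$
By Jensen's inequality and this symmetry,
$$\sum_a\min(r_z(a),r_{z'}(a))\,(u_z(a)-u_{z'}(a))^2\le4\,\mathbb Eu_{zz'}^2 .$$
Define
$$E(a)=\sum_zr_z(a)u_z(a)^2+\sum_{z\ne z'}\min(r_z(a),r_{z'}(a))\,(u_z(a)-u_{z'}(a))^2.$$
By (7), $\sum_aE(a)\le32\omega^{-2}\operatorname{Var}f$.

The derivative of $\mathbb Ef$ in $\tau$ is $\sum_a\sum_z\Delta_z(a)u_z(a)$. Fix $a$ and drop it from the notation. For any probability vector $\pi$ on $\{z:s_z>0\}$,
$$\sum_z\Delta_zu_z=\Big(\sum_z\Delta_z\Big)\sum_{z'}\pi_{z'}u_{z'}+\sum_{z\ne z'}\Delta_z\pi_{z'}(u_z-u_{z'}).$$
We have $r_z\ge\bar\tau s_z$ with $\bar\tau=\min(\tau,1-\tau)$, and $1/\min(s_z,s_{z'})\le1/s_z+1/s_{z'}$. By Cauchy–Schwarz, the last display is at most $\sqrt{J(\pi)E(a)/\bar\tau}$ in absolute value, where
$$J(\pi)=G\sum_z\frac{\pi_z^2}{s_z}+\|\pi\|_2^2\sum_z\frac{\Delta_z^2}{s_z}.$$

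Let $B=\sum_a\min_\pi J(\pi)$. Summing over $a$, the squared derivative is at most $32\omega^{-2}B\operatorname{Var}f/\bar\tau$. The support of the multiset law is the same for all $\tau\in(0,1)$, so we may take $f$ to be its score at $\tau$. Then the derivative and the variance both equal the Fisher information $I(\tau)$. Hence $I(\tau)\le32\omega^{-2}B/\bar\tau$, and
$$H(\mathbb A,\mathbb B)\le\frac12\int_0^1\sqrt{I(\tau)}\,d\tau\le\frac{8\sqrt B}\omega.$$

It remains to choose $\pi$, and we may assume $\Delta\ne0$. The choice $\pi_z=s_z/S$ gives
$$J\le\frac GS+\frac{s_{\max}}S\sum_z\frac{\Delta_z^2}{s_z}.$$
This is at most $2(s_{\max}/s_{\min})G/S$. Since $|\Delta_z|\le s_z$, it is also at most $G/S+s_{\max}\|\Delta\|_1/S$. The choice $\pi_z=|\Delta_z|/\|\Delta\|_1$ gives $J\le2G/\|\Delta\|_1$. The smaller of the last two bounds is at most $G/S+\sqrt{2s_{\max}G/S}$, which proves the lemma. ∎

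### A.3 Proof of Lemma 4

Let $\epsilon=10L^{-3}$ and write $\theta=\theta(u)=c+\epsilon\sqrt c\,u$. The assumption gives $|u|\le1/2$.

*Encoder.* A count $N$ gives the unbiased estimate $(N/L^7-c)/(\epsilon\sqrt c)$ of $u$. Its second moment is at most $1$. By (1), it lies in $[-1,1]$ except with probability $2e^{-L}$. After clipping to $[-1,1]$, its mean is thus $\tilde u=u+O(e^{-L/2})$.

Draw $i$ uniformly from $[L]$, and draw a sign $\sigma$ whose conditional mean is the product of the first $i$ clipped estimates. The symbol $(i,\sigma)$ has probability $(1+\sigma\tilde u^i)/(2L)$, which lies in the stated range.

*Decoder.* Let $\pi_u$ be $\mathrm{Poi}(\theta(u))$ conditioned on the set $\{a:|a-c|\le L\sqrt c\}$. By (1), the conditioning changes the law by $e^{-\Omega(L)}$.

Now let $u$ be complex with $|u|\le L^2/200$, and put $v=\epsilon u/\sqrt c$. For $a$ in this set, the ratio of the unconditioned weights at $u$ and at $0$ is $\exp(a\log(1+v)-cv)$. The exponent has modulus at most $|a-c||v|+a|v|^2\le0.1$. So this ratio is within $0.11$ of one, and so is the ratio of the normalizing constants.

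Hence $\pi_u(a)/\pi_0(a)$ is analytic on this disc and bounded by $2$. By Cauchy's estimates,
$$\frac{\pi_u(a)}{\pi_0(a)}=1+\sum_{i\ge1}g_i(a)u^i,\qquad|g_i(a)|\le2(200/L^2)^i.$$
Since every $\pi_u$ sums to one, $\sum_a\pi_0(a)g_i(a)=0$.

On input $(i,\sigma)$, the decoder outputs $a$ with probability $\pi_0(a)(1+L\sigma g_i(a))$. This is a distribution when $L\ge400$. Averaged over the symbol, the output has the law $\pi_0(a)(1+\sum_{i\le L}g_i(a)\tilde u^i)$, which is within $e^{-\Omega(L)}$ of $\pi_u$. ∎

### A.4 Proof of Lemma 5

Let $m=k+l-1\ge3$. Write $\sqrt{\mu_z}=\rho\,u\otimes v$, where $u$ and $v$ are nonnegative with largest entry $1$. For any $R\ge1$, at most $n/R^2$ strata have $\rho>R$. Strata with $\rho\le2$ give $O(1)$ distinct matrices.

Now let $r/2<\rho\le r$ for a power of two $r\ge4$. Record where $u$ and $v$ attain their maxima. Round $\rho$ down to an integer, and round the other $m-1$ coordinates of $u$ and $v$ down to multiples of $1/r$. There are $O(r^m)$ outcomes, and each determines $\lfloor\sqrt{\mu_z}\rfloor$ up to $O(1)$ possibilities.

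A zero at $(x,y)$ requires $\lfloor ru_x\rfloor\lfloor rv_y\rfloor<2r$. If neither coordinate is a recorded maximum, this leaves $O(r\log r)$ pairs of values. If one is, the other has at most two values, and it is impossible that both are. So $O(r^{m-1}\log r)$ outcomes allow a zero entry. Summing over $r\le2R$ gives
$$M_n=O(R^m+n/R^2),\qquad M_n^0=O\big(R^{m-1}\log(eR)+n/R^2\big).$$

Choosing $R$ separately in the two bounds yields
$$M_n=O\big(n^{m/(m+2)}\big),\qquad M_n^0=O\big(n^{(m-1)/(m+1)}\log(en)\big).$$
Finally, $\frac m{2(m+2)}\le\frac{3(m-1)}{4(m+1)}=\gamma-1$ for $m\ge2$. ∎
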